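# Exact worst-case bounds for max-product fixed points on every graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every graph, the smallest fraction of the optimum that a max-product fixed-point assignment can achieve in a Markov Random Field (MRF) with non-negative log-potentials. This fraction is given by a linear program whose size is linear in that of the graph. It is attained by a model with at most two values per variable, and it is approached by convergent runs that start from constant messages. As consequences, fixed points achieve at least $1/(\Delta-1)$ of the optimum on graphs of maximum degree $\Delta\ge2$, and more than $1/5$ on planar graphs. Both guarantees are best possible. The formula extends to potentials of any arity.

## 1 Introduction

Max-product belief propagation is a standard heuristic for finding the maximum a posteriori (MAP) assignment of an MRF. In the absence of ties, its fixed points are optimal on trees and single-cycle graphs [1]. On general graphs, Weiss and Freeman [2] showed that they cannot be improved within the *Single Loops and Trees* (SLT) region. Wainwright et al. [3] bounded their error in terms of the final beliefs, so those bounds are available only after a run.

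The closest work to ours is that of Vinyals, Cerquides, Farinelli and Rodríguez-Aguilar [4], who turned SLT-optimality into guarantees that depend on the graph alone. Their general guarantee is a fraction $1/(|V|-2)$ of the optimum, and they improve it for three families of graphs. For other structures they propose a fractional program of exponential size.

Later work developed region optimality for local search [5], used information about the rewards [6], or obtained instance-dependent guarantees by deleting dependencies from the model [7]. Convex and reweighted variants of the algorithm can certify optimality [8, 9]. To our knowledge, the bounds of [4] remain the best structure-based guarantees for ordinary max-product, and the true worst case has not been determined.

In this paper we determine it. For each graph $G$ we define a number $\lambda(G)$ by a small linear program, and prove that the worst-case quality is exactly

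$$q(G)=\frac1{1+\lambda(G)}.$$

We also prove that the worst case stays the same if we admit only the fixed points that the algorithm reaches from constant messages. The table lists some consequences.

| Structure | Guarantee in [4] | Exact worst case |
|---|---|---|
| Any given graph | exponential-size program, not always tight | $1/(1+\lambda(G))$ |
| Maximum degree $\Delta\ge2$ | $1/(\lvert V\rvert-2)$ | $1/(\Delta-1)$ |
| Planar | $1/(\lvert V\rvert-2)$ | $1/5$ (infimum) |
| Complete bipartite, sides $2\le r\le s$ | $\max\{\frac1r,\frac2{r+s-2}\}$ | $\frac{s}{r(s-1)}$ |
| $r\times s$ grid, $r,s\ge2$, $rs$ even | $\frac r{3r-4}$ when $r=s$ | $\frac{rs}{3rs-2r-2s}$ |
| $d$ disjoint cycles of length $\ge l$ | $1-\frac{2(d-1)}{dl}$ | $\big(1+\frac{2(d-1)}{dl}\big)^{-1}$ |

We use two known ideas: (i) a fixed point reparameterizes the model [3]; and (ii) each edge term can be shared between its endpoints, as in Heskes's convexity condition [10] and its use for MAP estimation by Weiss, Yanover and Meltzer [8]. These ideas already give optimality when $\lambda(G)=0$. We add an inequality that bounds belief gaps by the value of the fixed-point assignment, together with matching constructions for every graph.

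## 2 Overview

### 2.1 The max-sum algorithm in pairwise MRFs

Let $G=\langle V,E\rangle$ be a finite simple graph with $n$ vertices, none of them isolated. Write $N(i)$ for the neighbours of $i$, $e(S)$ for the number of edges inside $S\subseteq V$, and $u^+=\max(u,0)$. An MRF on $G$ has finite domains and a distribution proportional to $\exp\theta(x)$, where

$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{ij\in E}\theta_{ij}(x_i,x_j).$$

As in [4], all potentials $\theta_i,\theta_{ij}$ are non-negative. We write $x^*$ for a maximizer of $\theta$.

Max-sum, the logarithmic form of max-product, updates its messages by

$$m^{t+1}_{ij}(x_j)=\max_{x_i}\Big[\theta_i(x_i)+\theta_{ij}(x_i,x_j)+\sum_{k\in N(i)\setminus j}m^t_{ki}(x_i)\Big].\tag1$$

Throughout, messages that differ by an additive constant are identified. The node and edge beliefs are

$$b_i=\theta_i+\sum_{k\in N(i)}m_{ki},\qquad b_{ij}=\theta_{ij}+(b_i-m_{ji})+(b_j-m_{ij}).$$

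### 2.2 Characterisation of max-sum fixed points

We need two standard identities [3]. Expanding the beliefs gives

$$\theta=\sum_i b_i+\sum_{ij\in E}(b_{ij}-b_i-b_j).\tag2$$

At a fixed point, equation 1 gives

$$\max_{x_i}b_{ij}(x_i,x_j)=b_j(x_j)+\text{const}.\tag3$$

**Definition 1** (Fixed-point assignment). *An assignment $x^{MS}$ is a fixed-point assignment if, at some fixed point, $(x_i^{MS},x_j^{MS})$ maximizes $b_{ij}$ for every edge $ij$. The worst-case quality $q(G)$ is the infimum of $\theta(x^{MS})/\theta(x^*)$ over all MRFs on $G$ with $\theta(x^*)>0$ and all their fixed-point assignments.*

By equation 3, $x_i^{MS}$ then maximizes $b_i$. Call a fixed point *tie-free* if every $b_i$ has a unique maximizer. Equation 3 shows that these maximizers form a fixed-point assignment, so Definition 1 includes the usual setting. Some condition on ties is necessary. On a single edge that rewards two binary variables for differing, the node beliefs are constant, and arbitrary tie-breaking can return value zero.

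An assignment is *SLT-optimal* if it cannot be improved by changing a set of variables whose induced subgraph has at most one cycle per component [2]. We use this notion only for comparison with [4].

## 3 Exact bounds from fractional orientations

We first prove the guarantee and then show that it is attained. Afterwards we show that the standard initialization does not improve it.

### 3.1 Orientation bounds

Let each edge divide one unit of load between its endpoints. Each vertex carries one unit for free, and $y_i$ bounds its excess.

**Definition 2** (Overload). *The overload $\lambda(G)$ is the minimum of $\lambda$ subject to $p,y\ge0$ and*

$$p_{ij}+p_{ji}=1,\quad y_i+y_j\le\lambda\quad(ij\in E),\qquad\sum_{j\in N(i)}p_{ij}\le1+y_i\quad(i\in V).\tag4$$

The proofs use the following function of a non-negative vector $g$:

$$f(g)=\sum_{ij\in E}\min(g_i,g_j)-\sum_{i\in V}g_i .$$

**Proposition 1.** *For any MRF on $G$ and any fixed-point assignment $x^{MS}$,*

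$$\theta(x^{MS})\ge\frac{1}{1+\lambda(G)}\,\theta(x^*).$$

*Proof.* Define the belief gaps

$$g_i=b_i(x_i^{MS})-b_i(x_i^*)\ge0,\qquad g_{ij}=b_{ij}(x_i^{MS},x_j^{MS})-b_{ij}(x_i^*,x_j^*).$$

Equation 3 gives $g_{ij}\ge\max(g_i,g_j)$. Hence, by equation 2,

$$\theta(x^*)-\theta(x^{MS})=\sum_{ij\in E}(g_i+g_j-g_{ij})-\sum_ig_i\le f(g).\tag5$$

Next we bound the gaps by the values $a_i=\theta_i(x_i^{MS})$ and $a_{ij}=\theta_{ij}(x_i^{MS},x_j^{MS})$. Change only one endpoint of an edge. By equation 3 and the definition of $b_{ij}$,

$$\begin{aligned}g_i&\le b_{ij}(x_i^{MS},x_j^{MS})-b_{ij}(x_i^*,x_j^{MS})\\&=a_{ij}-\theta_{ij}(x_i^*,x_j^{MS})+g_i-\big(m_{ji}(x_i^{MS})-m_{ji}(x_i^*)\big).\end{aligned}$$

Since $\theta_{ij}\ge0$, we get $m_{ji}(x_i^{MS})-m_{ji}(x_i^*)\le a_{ij}$. Summing over $j$ and using $\theta_i\ge0$ yields

$$g_i\le a_i+\sum_{j\in N(i)}a_{ij}.\tag6$$

Take an optimal solution of program 4. We have $\min(g_i,g_j)\le p_{ij}g_i+p_{ji}g_j$, and $y_i\le\lambda(G)$ because no vertex is isolated. Therefore

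$$f(g)\le\sum_iy_ig_i\le\sum_iy_ia_i+\sum_{ij\in E}(y_i+y_j)a_{ij}\le\lambda(G)\,\theta(x^{MS}).$$

Substituting in equation 5 completes the proof. □

Subtracting its minimum from each potential does not change the fixed points. So for potentials of any sign, Proposition 1 holds with $\theta-\theta_0$ in place of $\theta$, where $\theta_0$ is the sum of these minima.

### 3.2 The bound is attained on every graph

We build the worst case from the dual of program 4. Give the constraints $y_i+y_j\le\lambda$ multipliers $a_{ij}=a_{ji}\ge0$, and the load constraints multipliers $g_i\ge0$. Put $A_i=\sum_{j\in N(i)}a_{ij}$. The Lagrangian is

$$\lambda\Big(1-\sum_{ij\in E}a_{ij}\Big)+\sum_iy_i(A_i-g_i)+\sum_{ij\in E}(p_{ij}g_i+p_{ji}g_j)-\sum_ig_i .$$

Minimize it over $\lambda$, over $y\ge0$, and over $p\ge0$ with $p_{ij}+p_{ji}=1$. Linear programming duality gives

$$\lambda(G)=\max\Big\{f(g):\ a\ge0,\ \sum_{ij\in E}a_{ij}=1,\ 0\le g_i\le A_i\ \text{for all }i\Big\}.\tag7$$

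**Proposition 2.** *On every $G$ there is an MRF with at most two values per variable, a unique MAP assignment, and a tie-free fixed point such that $\theta(x^*)=(1+\lambda(G))\,\theta(x^{MS})>0$.*

*Proof.* Program 7 has a rational optimum. Scale it by any positive multiple $M$ of a common denominator. This gives integer weights $a_{ij}$ of total $M$, for which the maximum of $f$ over integer vectors $0\le\gamma\le A$ is $\lambda(G)M$. Let $g$ be a coordinatewise minimal integer maximizer. Then

$$f(\gamma)<f(g)=\lambda(G)M\quad\text{for all integer vectors }0\le\gamma\le g,\ \gamma\ne g.\tag8$$

Set $w_{ij}=a_{ij}/A_i$, or $w_{ij}=1/|N(i)|$ if $A_i=0$. Thus $\sum_jw_{ij}=1$ and $w_{ij}g_i\le a_{ij}$. For $0\le\gamma\le g$, define

$$\beta_{ij}(\gamma_i,\gamma_j)=a_{ij}+\min(\gamma_i,\gamma_j)-w_{ij}\gamma_i-w_{ji}\gamma_j .$$

If $\gamma_i\le\gamma_j$, this equals $(a_{ij}-w_{ji}\gamma_j)+(1-w_{ij})\gamma_i\ge0$. The other case is symmetric, so $\beta_{ij}\ge0$. Moreover,

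$$\sum_{ij\in E}\beta_{ij}(\gamma_i,\gamma_j)=M+f(\gamma),\tag9$$

$$\beta_{ij}(\gamma_i,\gamma_j)-\sum_{k\in N(i)\setminus j}w_{ik}\gamma_i=a_{ij}-w_{ji}\gamma_j-(\gamma_i-\gamma_j)^+.\tag{10}$$

Give variable $i$ the domain $\{0,g_i\}$, and take $\theta_i=0$ and $\theta_{ij}=\beta_{ij}$. Maximizing equation 10 over $\gamma_i$ shows that $m_{ij}(\gamma_j)=-w_{ji}\gamma_j$ is a fixed point. Its beliefs are $b_i(\gamma_i)=-\gamma_i$, so it is tie-free and $x^{MS}=0$ has value $M$. By equations 8 and 9, the unique MAP assignment is $g$, with value $(1+\lambda(G))M$. □

**Corollary 3.** *For every graph, $q(G)=1/(1+\lambda(G))$. In particular, $q(G)$ is computable in polynomial time.*

### 3.3 Runs from constant messages

Proposition 2 does not show that max-sum ever reaches the bad fixed point. One might therefore hope for a better guarantee under the standard initialization. The next result rules this out.

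**Proposition 4.** *For every $G$ and $\varepsilon>0$ there is an MRF on $G$, with a unique MAP assignment, on which the parallel updates of equation 1 lead from $m^0=0$ to a tie-free fixed point in finitely many iterations, and*

$$\theta(x^{MS})\le\big(q(G)+\varepsilon\big)\,\theta(x^*).$$

The idea is to let each variable take all *levels* $0,\dots,g_i$ and to attach a *label* that acts as a clock. The clock lowers the highest usable level by one per iteration, which steers the messages to the fixed point above. The clock's potentials do not grow with $M$, so their effect on the ratio vanishes.

*Proof.* If $\lambda(G)=0$, an MRF with only unary potentials, each with a unique maximizer, suffices. Otherwise take $M,a,g,w,\beta$ from the proof of Proposition 2.

*Step 1: the support.* Let $S=\{i:g_i>0\}$, which is non-empty. Let $H$ be the subgraph induced by $S$, with neighbourhoods $N_H(i)$ and degrees $d_i$.

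Setting $g$ to zero on a vertex with $d_i\le1$ would not decrease $f$. Neither would setting it to zero on a component of $H$ that is a cycle. By equation 8, every $d_i\ge2$ and no component of $H$ is a cycle. Call $i\in S$ a *junction* if $d_i\ge3$. At least one junction exists.

Put $L=\max_ig_i$, $T=L+n$ and $K=n^2$. Define the caps

$$c_i(t)=\begin{cases}\min\{g_i,(L-t)^+\}&\text{if }i\text{ is a junction},\\ g_i&\text{otherwise.}\end{cases}$$

*Step 2: the levels.* For each directed edge of $G$, define functions on $\{0,\dots,L\}$ by $F^0_{ij}(\gamma)=w_{ji}\gamma$ and

$$F^{t+1}_{ij}(\gamma)=\max_{\eta\in\{0,\dots,c_i(t)\}}Q^t_{ij}(\eta,\gamma),\qquad Q^t_{ij}(\eta,\gamma)=\sum_{k\in N(i)\setminus j}F^t_{ki}(\eta)-(\eta-\gamma)^+.$$

Every $F^t_{ij}$ is non-decreasing and 1-Lipschitz, since these properties are preserved under maxima. Say that a function is *flat from $r$* if it is constant on arguments at least $r$. Two facts follow from the recursion.

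(a) $F^{t+1}_{ij}$ is flat from $c_i(t)$.

(b) If all $F^t_{ki}$ with $k\in N(i)\setminus j$ are flat from $r$, then so is $F^{t+1}_{ij}$. Indeed, the maximum may be restricted to $\eta\le r$.

We claim that every $F^t_{ij}$ is flat from $r_t=(L+n-t)^+$. Suppose $F^t_{i_1i_0}$ is not. Then $r_t<L$, so $t>n$. By (b), there is a non-backtracking walk $i_0,i_1,\dots,i_n$ such that $F^{t+1-s}_{i_si_{s-1}}$ is not flat from $r_t$ for $1\le s\le n$. By (a),

$$c_{i_s}(t-s)>r_t\ge(L-t+s)^+.$$

Hence $i_1,\dots,i_n$ all lie in $S$ and none is a junction. There are fewer than $n$ such vertices, so the walk contains a cycle whose vertices all have degree two in $H$. That cycle is a component of $H$, contrary to Step 1. This proves the claim.

In particular, every $F^T_{ij}$ is constant. The claim also limits the gain from exceeding a cap:

$$Q^t_{ij}(\eta,\gamma)\le F^{t+1}_{ij}(\gamma)+K\qquad(0\le\eta\le g_i).\tag{11}$$

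Only junctions need checking. There, replace $\eta$ by $\min\{\eta,(L-t)^+\}$. Each of the fewer than $n$ summands $F^t_{ki}$ drops by at most $r_t-(L-t)^+\le n$, and $-(\eta-\gamma)^+$ does not drop.

*Step 3: an auxiliary model.* A value of $i\in S$ is a pair $(z_i,\gamma_i)$. The label $z_i$ is one of the following:

- a resting label $\circ$;
- a label $\star$, whose only purpose is to make the MAP assignment unique;
- a pair $(t,j)$ with $0\le t<T$ and $j\in N_H(i)$.

The label $(t,j)$ allows levels $\gamma_i\in\{0,\dots,c_i(t)\}$, while $\circ$ and $\star$ allow $\{0,\dots,g_i\}$. We use $(T,j)$ as another name for $\circ$. A vertex outside $S$ has the single value $(\circ,0)$.

For an edge $ij$ of $H$, set $\psi_{ij}(z_i,z_j)=1$ in three cases:

- $z_i=(t,j)$ and $z_j=(t+1,k)$, where $0\le t<T$ and $k\in N_H(j)\setminus i$;
- the same holds with $i$ and $j$ exchanged;
- $z_i=z_j=\circ$.

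Also set $\psi_{ij}(\star,\star)=K$ and $\psi_i(\star)=-K$. All other entries of $\psi$, including those outside $H$, are zero. Note that $\psi_i+\psi_{ij}\le1$ always.

The auxiliary potentials are $\tilde\theta_i=K\psi_i$ and $\tilde\theta_{ij}=\beta_{ij}+K\psi_{ij}$.

For $0\le t\le T$ and $ij$ in $H$, let $\phi^t_{ij}$ be the indicator of $\{(t,k):k\in N_H(j)\setminus i\}$. Outside $H$, put $\phi^t_{ij}=0$ for all $t$. We run max-sum on $\tilde\theta$ from $\tilde m^0_{ij}=K\phi^0_{ij}$. Step 6 removes this initialization and the negative entries.

*Step 4: iterations up to $T$.* We show by induction that, for $t\le T$,

$$\tilde m^t_{ij}(z_j,\gamma_j)=K\phi^t_{ij}(z_j)-w_{ji}\gamma_j+F^t_{ij}(\gamma_j).\tag{12}$$

This holds for $t=0$. Assume it for some $t<T$. By equation 10, the expression maximized in equation 1 is

$$a_{ij}-w_{ji}\gamma_j+Q^t_{ij}(\gamma_i,\gamma_j)+K\sigma(z_i),$$

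where

$$\sigma(z_i)=\psi_i(z_i)+\psi_{ij}(z_i,z_j)+\sum_{k\in N(i)\setminus j}\phi^t_{ki}(z_i).$$

If $i$ or $j$ lies outside $S$, that variable has a single value and the induction step is immediate. For $ij$ in $H$ there are three kinds of label to compare.

- The label $(t,j)$ has $\sigma=d_i-1+\phi^{t+1}_{ij}(z_j)$. Its best level gives $Q^t_{ij}=F^{t+1}_{ij}(\gamma_j)$.
- A label $(t,k)$ with $k\ne j$ allows the same levels and has $\sigma\le1+(d_i-2)$. It is no better.
- Any other label has $\sigma\le1$. If $d_i=2$, it allows the same levels as $(t,j)$ and is no better. If $d_i\ge3$, it loses at least $K$ in the term $K\sigma$ and gains at most $K$ by equation 11.

So $(t,j)$ attains the maximum, which proves equation 12 for $t+1$.

*Step 5: convergence.* At time $T$ the functions $F^T_{ij}$ are constant, and on $H$ each $\phi^T_{ij}$ is the indicator of $\circ$. Level $0$ maximizes equation 10 and is allowed by every label. By induction, for $t\ge T$ the messages are therefore $K\phi^t_{ij}(z_j)-w_{ji}\gamma_j$, where on $H$

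$$\phi^{t+1}_{ij}(z_j)=\max_{z_i}\Big[\psi_i(z_i)+\psi_{ij}(z_i,z_j)+\sum_{k\in N_H(i)\setminus j}\big(\phi^t_{ki}(z_i)-1\big)\Big].\tag{13}$$

The following properties hold at $t=T$ and are preserved together.

- *$\phi^t_{ij}$ takes values in $\{0,1\}$, and $\phi^t_{ij}(\circ)=1$.* The bracket is an integer at most $1$. Choosing $z_i=\circ$ gives at least $0$, and gives $1$ when $z_j=\circ$.
- *$\phi^t_{ij}(\star)=0$.* This is because $\psi_i(z_i)+\psi_{ij}(z_i,\star)\le0$.
- *$\phi^t_{ij}((s,k))=0$ for $s<T$ and $k\ne i$.* Here $\psi_{ij}$ is non-zero only for $z_i=(s-1,j)$. For that label, the sum in equation 13 equals $-(d_i-1)\le-1$ by the induction hypothesis.

The first property gives $\phi^{T+1}\ge\phi^T$. Equation 13 is monotone, so the sequence $\phi^t$ is non-decreasing for $t\ge T$ and becomes stationary after finitely many steps. Up to constants, the final beliefs are

$$K\Big(\psi_i(z_i)+\sum_k\phi_{ki}(z_i)\Big)-\gamma_i .$$

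For $i\in S$, the term in parentheses is $d_i\ge2$ at $\circ$ and at most $1$ at any other label. Thus the fixed point is tie-free, with $x_i^{MS}=(\circ,0)$ for all $i$.

*Step 6: the final MRF.* Define

$$\theta_i=\tilde\theta_i+K^2+K\sum_{k\in N(i)}\phi^0_{ki}(z_i),\qquad\theta_{ij}=\tilde\theta_{ij}+K\big(2-\phi^0_{ij}(z_j)-\phi^0_{ji}(z_i)\big).$$

These potentials are non-negative, and $\theta=\tilde\theta+C$ with $C=nK^2+2K|E|$. Substitution in equation 1 shows that $m^t_{ij}=\tilde m^t_{ij}-K\phi^0_{ij}$ is a run of max-sum on $\theta$. It starts from zero, and its node beliefs agree with those of the auxiliary run up to constants.

By equation 9,

$$\theta(z,\gamma)=M+f(\gamma)+K\Psi(z)+C,$$

where $\Psi$ is the sum of all the $\psi$ terms. If $R$ is the set of vertices labelled $\star$, then $\Psi(z)\le K(e(R)-|R|)+|E|$. For $R=S$ we have exactly $\Psi(z)=K(e(S)-|S|)$.

Suppose $R\ne S$. All degrees in $H$ are at least two and no component is a cycle, so more than $|S\setminus R|$ edges of $H$ meet $S\setminus R$. Hence $e(R)-|R|\le e(S)-|S|-1$. Since $K>|E|$, labelling all of $S$ by $\star$ uniquely maximizes $\Psi$, and the maximum is positive.

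With equation 8, the unique MAP assignment gives $(\star,g_i)$ to every $i\in S$. Consequently

$$\frac{\theta(x^{MS})}{\theta(x^*)}\le\frac{M+K|E|+C}{(1+\lambda(G))M}.$$

As $K$ and $C$ depend only on $G$, a large enough $M$ completes the proof. □

Single-valued variables can be avoided in both constructions. Duplicate the value and give one copy a small unary reward. This changes the messages only by constants, and the ratio by an arbitrarily small amount.

## 4 Quality guarantees for classes of MRFs

We now evaluate $q(G)$, first in terms of density and then for particular structures. We end with potentials of higher arity.

### 4.1 Bounds based on density

Let $\mu(G)=\max\{2,\ \max_{S\ne\emptyset}2e(S)/|S|\}$. A set attaining the inner maximum is called *densest*. A *fractional perfect matching* is a non-negative edge weighting with total weight one at every vertex.

**Proposition 5.** *For every graph,*

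$$\frac1{\mu(G)-1}\le q(G)\le\frac2{\mu(G)}.$$

*The left inequality is an equality if some densest set induces a subgraph with a fractional perfect matching.*

*Proof.* We use level sets, as in Charikar's analysis of the densest subgraph program [11]. For $(a,g)$ feasible in program 7, let $S_\tau=\{i:g_i>\tau\}$. Since $\sum_ig_i\le\sum_iA_i=2$,

$$f(g)=\int_0^\infty\big(e(S_\tau)-|S_\tau|\big)\,d\tau\le\Big(\frac\mu2-1\Big)\sum_ig_i\le\mu-2 .$$

This gives the left inequality and settles the case $\mu=2$.

If $\mu>2$, let $g$ be the indicator of a densest set $S$, so that $f(g)=(\mu/2-1)|S|$. Choosing one incident edge for each vertex of $S$ gives weights $a$ of total at most $|S|$ with $A\ge g$. After normalization, program 7 yields $\lambda(G)\ge\mu/2-1$. A fractional perfect matching has total $|S|/2$ and yields $\lambda(G)\ge\mu-2$. □

**Corollary 6.** *If all degrees are at most $\Delta$, where $\Delta\ge2$, then $q(G)\ge1/(\Delta-1)$, with equality for every $\Delta$-regular graph. For $n\ge4$, the bound $1/(n-2)$ of [4] is exact on the complete graph and strictly below $q(G)$ on every other graph.*

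*Proof.* We have $\mu\le\Delta$. In a $\Delta$-regular graph, $V$ is densest and the weights $1/\Delta$ form a fractional perfect matching. Finally, for $n\ge4$ we have $\mu<n-1$ unless $G$ is complete. □

In particular, large girth does not improve the worst case on regular graphs.

### 4.2 Bounds for specific MRF structures

#### 4.2.1 Bipartite graphs

**Proposition 7.** *For $2\le r\le s$, the complete bipartite graph satisfies*

$$q(K_{r,s})=\frac{s}{r(s-1)}.$$

*Proof.* Let every edge put load $1/s$ on its endpoint in the side of size $r$, and the rest on its other endpoint. The excess is $0$ on the first side and $(rs-r-s)/s\ge0$ on the second. Hence $\lambda\le(rs-r-s)/s$. In program 7, the choice $a_{ij}=1/(rs)$ and $g_i=1/s$ is feasible and attains this value. □

For $s>r$ this exceeds the bound $\max\{1/r,\,2/(r+s-2)\}$ of [4], because $s(r+s-2)-2r(s-1)=(s-r)(s-2)>0$. The next example shows that no argument using only SLT-optimality can give this improvement.

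**Example 1.** *Let $s>r\ge2$ and take binary variables on $K_{r,s}$. Each edge has value $1$ at $(0,0)$, value $c>1$ at $(1,1)$, and value $0$ otherwise. Starting from all zeros, flip $u$ variables on the side of size $r$ and $v$ on the other. The value changes by $(c+1)uv-us-vr$.*

*A move in the SLT region has $\min(u,v)\le1$ or $u=v=2$. All such non-empty moves lose value when $c<\min\{r,(r+s-2)/2\}$. The zero assignment is then SLT-optimal with quality $1/c$, which can be arbitrarily close to the bound of [4].*

*For instance, on $K_{2,4}$ even the exponential-size program of [4] cannot certify more than $1/2$, whereas $q(K_{2,4})=2/3$.*

#### 4.2.2 Grids and planar graphs

**Proposition 8.** *The $r\times s$ grid with $r,s\ge2$ satisfies*

$$q(G)\ge\frac{rs}{3rs-2r-2s},$$

*with equality when $rs$ is even.*

*Proof.* A set $S$ meets at least $|S|/s$ rows and $|S|/r$ columns. In each row or column it meets, it has fewer edges than vertices. Hence $e(S)\le(2-1/r-1/s)|S|$, with equality for the whole grid. When $rs$ is even, the grid has a perfect matching. Proposition 5 gives both statements. □

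Thus the bound of [4] for square grids of even side is exact.

**Proposition 9.** *A planar graph with no cycle shorter than $l\ge3$ has $q(G)>(l-2)/(l+2)$. In particular, every planar graph has $q(G)>1/5$, and the constant $1/5$ cannot be increased.*

*Proof.* Euler's formula gives $\mu<2l/(l-2)$, so Proposition 5 gives the bound. A bipyramid on $n\ge5$ vertices is a planar triangulation. Its whole vertex set is therefore densest, with $\mu=6-12/n$. Weight $1/2$ on a Hamilton cycle is a fractional perfect matching, so $q=n/(5n-12)$, which tends to $1/5$. □

#### 4.2.3 Variable-disjoint cycles

**Proposition 10.** *Suppose $G$ has at most $d\ge1$ cycles, which are pairwise vertex-disjoint and have length at least $l$. Then*

$$q(G)\ge\frac{dl}{dl+2(d-1)}>\frac l{l+2}.$$

*The first inequality is an equality for any connected graph formed from $d$ disjoint cycles of length $l$ by adding $d-1$ edges.*

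*Proof.* Suppose $S$ contains exactly $k$ of the cycles. Deleting one edge from each leaves a forest, so $e(S)\le|S|+k-1$. Also $|S|\ge kl$. It follows that $\mu\le2+2(d-1)/(dl)$. In the stated graphs, $V$ attains this density, and weight $1/2$ on the cycle edges is a fractional perfect matching. Apply Proposition 5. □

**Example 2.** *For two 4-cycles joined by an edge, the worst case is $4/5$, against the bound $3/4$ in [4]. For any number of variable-disjoint triangles, the guarantee rises from $1/3$ to $3/5$.*

### 4.3 Bounds for potentials of arbitrary arity

Now let $G$ be a hypergraph in which every edge $\alpha$ has at least two vertices and every vertex lies in an edge. Each edge carries a potential $\theta_\alpha\ge0$. The beliefs are

$$b_i=\theta_i+\sum_{\alpha\ni i}m_{\alpha i},\qquad b_\alpha=\theta_\alpha+\sum_{i\in\alpha}(b_i-m_{\alpha i}).$$

Fixed points are characterized by $\max_{x_{\alpha\setminus i}}b_\alpha=b_i+\text{const}$, and Definition 1 carries over. Let $\lambda(G)$ be the minimum of $\lambda$ subject to

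$$0\le p_{\alpha i}\le1,\quad\sum_{i\in\alpha}p_{\alpha i}=|\alpha|-1,\quad\sum_{\alpha\ni i}p_{\alpha i}\le1+y_i,\quad y_i\ge0,\quad\sum_{i\in\alpha}y_i\le\lambda .$$

**Proposition 11.** *For every such hypergraph, $q(G)=1/(1+\lambda(G))$.*

*Proof.* Put $h_\alpha(g)=\sum_{i\in\alpha}g_i-\max_{i\in\alpha}g_i$, which is the minimum of $\sum_{i\in\alpha}p_{\alpha i}g_i$ under the first two constraints. Let $f(g)=\sum_\alpha h_\alpha(g)-\sum_ig_i$.

For the guarantee, equation 2 becomes $\theta=\sum_ib_i+\sum_\alpha(b_\alpha-\sum_{i\in\alpha}b_i)$. The gap of $b_\alpha$ is at least $\max_{i\in\alpha}g_i$, so $\theta(x^*)-\theta(x^{MS})\le f(g)$. Changing only $x_i$ in $b_\alpha$ gives $m_{\alpha i}(x_i^{MS})-m_{\alpha i}(x_i^*)\le\theta_\alpha(x^{MS}_\alpha)$, exactly as in the derivation of equation 6. Hence $f(g)\le\sum_iy_ig_i\le\lambda(G)\theta(x^{MS})$.

For tightness, the same Lagrangian calculation gives program 7 with the new $f$ and with $A_i=\sum_{\alpha\ni i}a_\alpha$. Take an optimum $(a,g)$. Set $w_{i\alpha}=a_\alpha/A_i$, using uniform weights if $A_i=0$. On the domains $\{0,g_i\}$, let $\theta_i=0$ and

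$$\theta_\alpha(\gamma)=a_\alpha+h_\alpha(\gamma)-\sum_{i\in\alpha}w_{i\alpha}\gamma_i .$$

If $\gamma_k$ is a largest coordinate in $\alpha$, this equals $(a_\alpha-w_{k\alpha}\gamma_k)+\sum_{i\in\alpha\setminus k}(1-w_{i\alpha})\gamma_i\ge0$.

The messages $m_{\alpha i}=-w_{i\alpha}\gamma_i$ give $b_i=-\gamma_i$ and $b_\alpha=a_\alpha-\max_{i\in\alpha}\gamma_i$. They therefore form a tie-free fixed point with $x^{MS}=0$. Finally, $\theta(0)=1$ and $\theta(g)=1+\lambda(G)$. □

## 5 Conclusions

The worst-case quality of max-product fixed points on a graph or hypergraph $G$ is exactly $1/(1+\lambda(G))$, and it can be computed in polynomial time. On graphs it is determined within a factor of two by the densest subgraph, and it can be strictly higher than anything SLT-optimality implies. For pairwise models, restricting attention to convergent runs from constant messages leaves it unchanged.

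Our guarantees concern fixed points and do not assert that max-product converges in general. The construction of Proposition 4 uses undamped parallel updates and domains that grow as $\varepsilon$ decreases. We leave open whether runs from constant messages admit a better guarantee when the domain size is fixed.

## References

[1] Y. Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Computation*, 12(1):1–41, 2000.

[2] Y. Weiss and W. T. Freeman. On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Transactions on Information Theory*, 47(2):736–744, 2001.

[3] M. J. Wainwright, T. Jaakkola, and A. S. Willsky. Tree consistency and bounds on the performance of the max-product algorithm and its generalizations. *Statistics and Computing*, 14(2):143–166, 2004.

[4] M. Vinyals, J. Cerquides, A. Farinelli, and J. A. Rodríguez-Aguilar. Worst-case bounds on the quality of max-product fixed-points. In *NIPS*, 2010.

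[5] M. Vinyals, E. Shieh, J. Cerquides, J. A. Rodríguez-Aguilar, Z. Yin, M. Tambe, and E. Bowring. Quality guarantees for region optimal DCOP algorithms. In *AAMAS*, 2011.

[6] M. Vinyals, E. Shieh, J. Cerquides, J. A. Rodríguez-Aguilar, Z. Yin, M. Tambe, and E. Bowring. Reward-based region optimal quality guarantees. In *OPTMAS Workshop*, 2011.

[7] A. Rogers, A. Farinelli, R. Stranders, and N. R. Jennings. Bounded approximate decentralised coordination via the max-sum algorithm. *Artificial Intelligence*, 175(2):730–759, 2011.

[8] Y. Weiss, C. Yanover, and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. In *UAI*, 2007. arXiv:1206.5286.

[9] N. Ruozzi and S. Tatikonda. Message-passing algorithms: reparameterizations and splittings. *IEEE Transactions on Information Theory*, 59(9), 2013. arXiv:1002.3239.

[10] T. Heskes. On the uniqueness of loopy belief propagation fixed points. *Neural Computation*, 16:2379–2413, 2004.

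[11] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*, 2000.
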